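\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{define}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coroll}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{KL}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\MW}{\mathcal{MW}_2}
\newcommand{\eps}{\varepsilon}

\title{A Short Coupling Proof of Stability for Optimal Mixture Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal Mixture Transport (OMT), introduced by Marghi, Jin and S\"umb\"ul, transports one mixture model to another with entropic penalties on both the component plans and their weights. Its stability theorem bounds the change in the transport map by $a_0\W+b_0\W^{1/2}$ when the source is perturbed. We give a short proof that needs no tilt stability: we exchange the targets of the two optimal plans, add the two optimality inequalities, and apply the result to one test function. In terms of the displacement of a mixture coupling, which is the quantity the original argument estimates, our constants are explicit and do not involve the dimension or the number of components. The statement for the ordinary Wasserstein distance follows, except when the sources are different decompositions of one density. An example shows that it is false in that case. The same argument gives uniqueness of the OMT solution and covers Gaussian mixtures.
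\end{abstract}

\section{Introduction}
\label{sec:intro}

Optimal transport (OT) compares two distributions through the cheapest way of moving one onto the other, and entropic regularization makes the comparison practical to compute~\cite{cuturi}. For mixture models, the work can be divided into transport between pairs of components and a small discrete problem for the weights~\cite{cgt,delon}. Optimal Mixture Transport (OMT)~\cite{omt} regularizes both levels. Since mixtures are fitted to noisy data, one needs to know how much the resulting map changes when the fit changes.

Marghi, Jin and S\"umb\"ul address this in their main theorem~\cite[Theorem~2]{omt}. Let $T$ and $T'$ be the OMT maps from mixtures $\nu_0$ and $\nu_0'$ to a common target $\nu_1$. Under regularity conditions on these three mixtures, the theorem asserts that there are constants $a_0,b_0$ with
\begin{equation}
\label{eq:goal}
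\E_{\nu_0}\|T(x)-T'(x)\|\le a_0\,\W(\nu_0,\nu_0')+b_0\,\W^{1/2}(\nu_0,\nu_0').
\end{equation}
Their argument compares the conditional laws of the two plans point by point. It bounds conditional covariances, establishes tilt stability for components and then for mixtures, and imports two lemmas on entropic stability~\cite{cheneldan,bbd}. It then expands a relative entropy over four component indices and treats the cross terms by Kantorovich--Rubinstein duality. We compare the joint laws instead, and all of these steps become unnecessary.

\textbf{Contributions.}
(1)~We write the optimality gap of OMT as a sum of relative entropies, which gives uniqueness and single-step convergence at once (Theorem~\ref{thm:gap}).
(2)~We derive stability from this identity in three steps (Theorem~\ref{thm:main}). The only transport theorem used is the exponential form of an entropic optimizer.
(3)~We apply the same steps to Gaussian mixtures (Corollary~\ref{cor:gauss}).
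(4)~We show that the one case of Eq.~\ref{eq:goal} that we exclude is false, that its constants cannot depend on regularity bounds alone, and that the exponent $1/2$ in our bound is sharp (Section~\ref{sec:examples}).

\section{Background}
\label{sec:background}

{\bf Optimal transport:} Let $\Pi(\mu,\eta)$ be the set of couplings of two probability measures. For measures on $\R^d$ with finite second moments, $\W^2(\mu,\eta)=\min_{p\in\Pi(\mu,\eta)}\int\|x-y\|^2dp$. We use one symbol for a measure and its density. Matrix norms are operator norms.

\medskip\noindent
{\bf Relative entropy:} We use the standard properties of $\KL$. It is convex and obeys the chain rule. It does not increase when one Markov kernel is applied to both arguments (data processing). It also dominates the squared Hellinger distance: $\int(\sqrt f-1)^2d\pi\le\KL(f\pi\|\pi)$.

\medskip\noindent
{\bf Entropic optimal transport:} Let $\mu,\eta$ be probability measures on Polish spaces, let $c\ge0$ be continuous and $\mu\otimes\eta$-integrable, and let $\eps>0$. Then $F(p)=\int c\,dp+\eps\KL(p\|\mu\otimes\eta)$ has a unique minimizer $p^*$ on $\Pi(\mu,\eta)$, and
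\begin{equation}
\label{eq:gibbs}
dp^*=e^{(\varphi(x)+\psi(y)-c(x,y))/\eps}\,d\mu\,d\eta,\qquad \varphi\in L^1(\mu),\quad\psi\in L^1(\eta).
\end{equation}
No other coupling has this form, even with merely measurable $\varphi,\psi$; see~\cite[Section~4]{nutz} or~\cite[Section~1]{nutzwiesel}. Taking logarithms in Eq.~\ref{eq:gibbs} gives $F(p)=\int\varphi\,d\mu+\int\psi\,d\eta+\eps\KL(p\|p^*)$. This is Csisz\'ar's Pythagorean identity~\cite{csiszar}:
\begin{equation}
\label{eq:pyth}
F(p)=F(p^*)+\eps\KL(p\|p^*)\qquad\text{for all }p\in\Pi(\mu,\eta).
\end{equation}

\section{Transport problem for mixture models}
\label{sec:method}

Let $\nu_0=\sum_i\alpha_i\mu_i$, $\nu_0'=\sum_r\alpha_r'\mu_r'$ and $\nu_1=\sum_j\beta_j\eta_j$ be finite mixtures on $\R^d$, with positive weights and finite second moments. Their numbers of components may differ. A mixture always comes with its decomposition.

A \emph{mixture coupling} of $\nu_0$ and $\nu_1$ consists of weights $\Omega=[\omega_{ij}]\in\Pi(\alpha,\beta)$ and plans $P=[p_{ij}]$ with $p_{ij}\in\Pi(\mu_i,\eta_j)$. Its overall plan is $\pi=\sum_{i,j}\omega_{ij}p_{ij}$, and its \emph{displacement} is $(\int\|x-y\|^2d\pi)^{1/2}$. The least displacement is the mixture Wasserstein distance~\cite{cgt,delon}:
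\[
\MW^2(\nu_0,\nu_1)=\min_{\Omega\in\Pi(\alpha,\beta)}\sum_{i,j}\omega_{ij}\W^2(\mu_i,\eta_j)\ \ge\ \W^2(\nu_0,\nu_1).
\]

\subsection{Optimal mixture transport}

\begin{define}[OMT~\cite{omt}]
\label{def:omt}
For $\eps_1,\eps_2>0$, OMT minimizes $\mathcal L(\Omega,P)=\int\|x-y\|^2d\pi+\mathcal E(\Omega,P)$ over mixture couplings, where the penalty is
\[
\mathcal E(\Omega,P)=\eps_1\sum_{i,j}\omega_{ij}\KL(p_{ij}\|\mu_i\otimes\eta_j)+\eps_2\KL(\Omega\|\alpha\otimes\beta).
\]
The OMT map is the conditional mean of the optimal plan:
\begin{equation}
\label{eq:map}
T(x)=\E_\pi[Y\mid X=x]=\sum_{i,j}w_{ij}(x)T_{ij}(x),\qquad
w_{ij}=\frac{\omega_{ij}\mu_i}{\nu_0},\quad T_{ij}(x)=\int y\,p_{ij}(dy|x).
\end{equation}
\end{define}

This is the form of the problem used in the proofs of~\cite{omt} and in its formula for the map: the entropies are relative, and both marginals of each $p_{ij}$ are prescribed. From now on, $\eps=\min(\eps_1,\eps_2)$.

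\begin{theorem}[Optimality gap]
\label{thm:gap}
Let $p_{ij}$ be the entropic optimizer for $(\mu_i,\eta_j)$ with cost $\|x-y\|^2$ and parameter $\eps_1$, and let $C_{ij}$ be its value. Let $\Omega$ be the entropic optimizer for $(\alpha,\beta)$ with cost $[C_{ij}]$ and parameter $\eps_2$. Every mixture coupling $(\tilde\Omega,\tilde P)$, with overall plan $\tilde\pi$, satisfies
\begin{equation}
\label{eq:gap}
\mathcal L(\tilde\Omega,\tilde P)-\mathcal L(\Omega,P)
=\eps_1\sum_{i,j}\tilde\omega_{ij}\KL(\tilde p_{ij}\|p_{ij})+\eps_2\KL(\tilde\Omega\|\Omega)
\ \ge\ \eps\KL(\tilde\pi\|\pi).
\end{equation}
\textnormal{(Proof in Appendix~\ref{app:gap})}
\end{theorem}

Thus $(\Omega,P)$ is the unique minimizer. From any positive weights, one update of $P$ followed by one update of $\Omega$ reaches it, which recovers~\cite[Theorem~1]{omt}. For stability we use the conditions of~\cite[Definition~2]{omt}.

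\begin{define}[Regularity conditions]
\label{def:reg}
The pair $(\nu_0,\nu_1)$ is regular, with constants $R,G<\infty$, if the densities $\mu_i$ are positive and differentiable and, for all $i,j$ and $x\in\R^d$,
\[
\frac{\mu_i(x)}{\nu_0(x)}\int\|y\|^2p_{ij}(dy|x)\le R^2,\qquad
\frac{\mu_i(x)}{\nu_0(x)}\,\|\nabla\log\mu_i(x)\|\le G.
\]
\end{define}

The first condition appears in~\cite{omt} with the operator norm of the second-moment matrix, which changes $R^2$ by at most a factor $d$. The two quantities are called finite there, and are used as uniformly bounded in $x$~\cite[Appendices~A.2--A.3]{omt}. Pointwise finiteness would not suffice (Section~\ref{sec:examples}). Domains smaller than $\R^d$ are treated at the end of Appendix~\ref{app:main}.

\begin{prop}
\label{prop:lip}
For a regular pair, $\nu_1$ is supported in $\{\|y\|\le R\}$, and $T$ is Lipschitz with constant $L=2R^2/\eps_1+2RG$. \textnormal{(Proof in Appendix~\ref{app:lip})}
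\end{prop}

\begin{theorem}[Stability of the OMT map]
\label{thm:main}
Let $(\nu_0,\nu_1)$ and $(\nu_0',\nu_1)$ be regular with constants $R,G$, and let $T,T'$ be their OMT maps. Put $\sigma^2=\operatorname{Tr}\operatorname{Cov}(\nu_1)\le R^2$ and $b=\sqrt{2L\sigma}+4\sqrt{\sigma^3/\eps}$.
\begin{itemize}
\item[(i)] If $\Delta$ is the displacement of any mixture coupling of $\nu_0$ and $\nu_0'$, for instance $\Delta=\MW(\nu_0,\nu_0')$, then
\begin{equation}
\label{eq:main}
\E_{\nu_0}\|T(x)-T'(x)\|\le L\,\Delta+b\,\Delta^{1/2}.
\end{equation}
\item[(ii)] Unless $\W(\nu_0,\nu_0')=0<\MW(\nu_0,\nu_0')$, Eq.~\ref{eq:goal} holds with $a_0=\kappa L$ and $b_0=\sqrt\kappa\,b$. Here $\kappa=\MW(\nu_0,\nu_0')/\W(\nu_0,\nu_0')$, with $0/0=1$.
\end{itemize}
\textnormal{(Proof in Appendix~\ref{app:main})}
\end{theorem}

The two parts cover the two meanings that $\W$ has in~\cite{omt}. The proof there integrates against the OMT coupling of the two sources and writes $\W$ for its displacement~\cite[Appendix~A.4, proof of Proposition~3]{omt}. With that meaning, Eq.~\ref{eq:goal} is a special case of~(i), with no exception.

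Part~(ii) is the statement for the ordinary Wasserstein distance. As in~\cite{omt}, its constants depend on all three mixtures. For distinct densities the mere existence of such constants says little, so the quantitative content lies in~(i). Section~\ref{sec:examples} shows that neither the exception nor the factor $\kappa$ can be dropped. We have $\kappa=1$ whenever $\nu_0'$ is obtained by pushing every component of $\nu_0$ through a map that is optimal from $\nu_0$ to $\nu_0'$. This includes translations, dilations, and any two single-component sources.

\subsection{Gaussian measures}

By Proposition~\ref{prop:lip}, the uniform conditions on $\R^d$ exclude Gaussian targets, although these are the principal application in~\cite{omt}. Our proof uses regularity only through the Lipschitz bound, and a Jacobian of quadratic growth serves equally well here.

\begin{coroll}
\label{cor:gauss}
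Let $\nu_0,\nu_0',\nu_1$ be Gaussian mixtures whose component means have norm at most $B$ and whose covariance eigenvalues lie in $[1/B,B]$. Then Eq.~\ref{eq:main} holds with $L,b$ replaced by constants that depend only on $B,d,\eps$. Moreover, Eq.~\ref{eq:goal} holds for every such triple, with no exceptional case. \textnormal{(Proof in Appendix~\ref{app:gauss})}
\end{coroll}

\section{Related Work}
\label{sec:related}

The closest method is that of Eckstein and Nutz~\cite[Lemma~3.2 and Theorem~3.11]{en}. They glue an entropic plan to a coupling of the marginals, control the entropy of the resulting \emph{shadow} by data processing, and use the Pythagorean inequality to obtain H\"older stability of plans. Eckstein and Pammer~\cite{ep} use this scheme for adapted transport. The idea of our first two steps is theirs. We adapt it by gluing labels first and points second, which preserves the mixture constraints and controls both penalties. Our third step passes from plans to maps by interpolating between a weak estimate and a Lipschitz bound. No stability result from these papers is invoked.

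For ordinary entropic maps, Divol, Niles-Weed and Pooladian~\cite{dnp} prove Lipschitz dependence on the target through tilt stability, and the analysis in~\cite{omt} builds on theirs. Adding two symmetric entropy estimates to leave an inner product also appears in~\cite[Proposition~3.7]{dnp}. Kato and Wang~\cite{kw} vary both marginals and compare the entropic map with the unregularized one. The covariance formula for the Jacobian is standard~\cite{cp}, and our Proposition~\ref{prop:lip} follows the product-rule computation of~\cite[Proposition~1]{omt}. We add the bound on the support, which controls the term containing both $T_{ij}$ and $\nabla w_{ij}$.

For mixtures, Del Moral, Jasra and Zhao~\cite{djz} prove Wasserstein continuity of Gaussian mixture bridges on a space of labeled points, starting from a given label coupling. In OMT the label coupling is optimized again after the perturbation, and the object to be controlled is the unlabeled conditional mean. We know of no earlier argument for Eq.~\ref{eq:goal} other than that of~\cite{omt}.

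\section{Examples}
\label{sec:examples}

Three examples on $\R$ mark the limits of Theorem~\ref{thm:main}. They are constructed and verified in Appendix~\ref{app:examples}, and none is needed for its proof.

\medskip\noindent
{\bf Dependence on the decomposition.} For any $\eps_1,\eps_2$, there are fixed mixtures $\nu_0,\nu_1$ and a family of sources $\nu_0'$ indexed by $t\in\R$, all regular with $R=3$ and $G=7$, such that
\[
\W(\nu_0,\nu_0')=|t|,\qquad \E_{\nu_0}|T-T'|\ge\tfrac18\tanh\tfrac1{2\eps_2}.
\]
At $t=0$, Eq.~\ref{eq:goal} fails for all constants. As $t\to0$, it fails for any constants that depend only on $\nu_0$, $\nu_1$, $\eps_1$, $\eps_2$ and the regularity bounds.

\medskip\noindent
{\bf Sharpness of the exponent.} With the same $R,G$, there is a sequence of triples with $\MW(\nu_0,\nu_0')=O(n^{-2})$ and $\E_{\nu_0}|T-T'|\ge c/n$ for some $c>0$. So the exponent $1/2$ in Eq.~\ref{eq:main} cannot be raised if the constants are to depend only on $R,G,\eps_1,\eps_2$.

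\medskip\noindent
{\bf Pointwise regularity.} If the quantities in Definition~\ref{def:reg} are only finite at each $x$, then $\E_{\nu_0}|T-T'|$ can be infinite, even when each mixture has one component.

\section{Conclusion}

Uniqueness and stability of OMT both follow from one identity for the optimality gap. Exchanging the targets of two optimal plans makes the penalties cancel, and a Lipschitz test function turns the remaining entropy bound into a bound on the maps. The argument also identifies the appropriate measure of a perturbation. OMT depends on how a density is split into components, so a uniform bound needs a distance, such as $\MW$, that depends on the split as well.

\newpage
\appendix
{\Large\centering\bfseries Appendix\par}

\section{Proofs}

\subsection{Optimality gap}
\label{app:gap}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Applying Eq.~\ref{eq:pyth} to each $\tilde p_{ij}$ gives
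\[
\mathcal L(\tilde\Omega,\tilde P)=\eps_1\sum_{i,j}\tilde\omega_{ij}\KL(\tilde p_{ij}\|p_{ij})
+\Big[\sum_{i,j}\tilde\omega_{ij}C_{ij}+\eps_2\KL(\tilde\Omega\|\alpha\otimes\beta)\Big].
\]
By Eq.~\ref{eq:pyth} again, the bracket equals $\mathcal L(\Omega,P)+\eps_2\KL(\tilde\Omega\|\Omega)$. This proves the identity. By the chain rule, $\KL(\tilde\Omega\|\Omega)+\sum_{i,j}\tilde\omega_{ij}\KL(\tilde p_{ij}\|p_{ij})$ is the relative entropy between the two laws of $(i,j,x,y)$. Forgetting the labels shows that it is at least $\KL(\tilde\pi\|\pi)$.
\end{proof}

\subsection{Lipschitz continuity of the map}
\label{app:lip}

\begin{proof}[Proof of Proposition~\ref{prop:lip}]
By Eq.~\ref{eq:gibbs},
\[
p_{ij}(dy|x)=e^{2\langle x,y\rangle/\eps_1-A_{ij}(x)}\rho_{ij}(dy),
\]
where $\rho_{ij}$ is equivalent to $\eta_j$ and $A_{ij}$ is the logarithm of the normalizing integral. The function $A_{ij}$ is convex and finite almost everywhere, hence finite everywhere. We may therefore differentiate under the integral:
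\[
\nabla A_{ij}=\tfrac2{\eps_1}T_{ij},\qquad \nabla T_{ij}(x)=\tfrac2{\eps_1}\operatorname{Cov}\big(p_{ij}(\cdot|x)\big).
\]

Fix $j$ and a unit vector $u$. Since $\nu_0$ is an average of finitely many $\mu_i$, some $i$ satisfies $\mu_i(tu)\ge\nu_0(tu)$ for arbitrarily large $t$. For these $t$, regularity gives $\|T_{ij}(tu)\|\le R$, so convexity gives $A_{ij}(tu)-A_{ij}(0)\le2tR/\eps_1$. Equivalently,
\[
\int e^{2t(\langle u,y\rangle-R)/\eps_1}\,p_{ij}(dy|0)\le1.
\]
Letting $t\to\infty$ shows that $\langle u,y\rangle\le R$ on the support of $\eta_j$. As $u$ is arbitrary, $\|y\|\le R$ there. Hence $\|T_{ij}\|\le R$ and $\|\nabla T_{ij}\|\le2R^2/\eps_1$ for all $i,j$.

Finally, differentiating Eq.~\ref{eq:map} gives
\begin{equation}
\label{eq:jac}
\|\nabla T\|\le\sum_{i,j}w_{ij}\|\nabla T_{ij}\|+\sum_{i,j}\|T_{ij}\|\,\|\nabla w_{ij}\|,\qquad
\sum_{i,j}\|\nabla w_{ij}\|\le2\sum_i\alpha_i\frac{\|\nabla\mu_i\|}{\nu_0}.
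\end{equation}
The last expression is at most $2G$, and $\sum_{i,j}w_{ij}=1$. So $\|\nabla T\|\le L$.
\end{proof}

\subsection{Stability of the map}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $(\Omega,P)$ and $(\Omega',P')$ be the two OMT solutions, with overall plans $\pi,\pi'$ and finite penalties $\mathcal E,\mathcal E'$. Let $([\lambda_{ir}],[q_{ir}])$ be a mixture coupling of $\nu_0$ and $\nu_0'$ with displacement $\Delta$.

\medskip\noindent
{\bf Step 1: Glue the plans.} Draw labels $(I,I',J,J')=(i,r,j,k)$ with probability $\lambda_{ir}(\omega_{ij}/\alpha_i)(\omega'_{rk}/\alpha'_r)$. Given the labels, draw $(X,X',Y,Y')$ from
\[
q_{ir}(dx,dx')\,p_{ij}(dy|x)\,p'_{rk}(dy'|x').
\]
Then $(X,Y)\sim\pi$, $(X',Y')\sim\pi'$ and $\E\|X-X'\|^2=\Delta^2$.

We claim that $(X,Y')$, with labels $(I,J')$, is a mixture coupling of $\nu_0$ and $\nu_1$ with penalty at most $\mathcal E'$. Given $(I,I',J')=(i,r,k)$, the law $p_{irk}$ of $(X,Y')$ is the image of $p'_{rk}$ under the kernel $q_{ir}(dx|x')$ acting on the first coordinate. This kernel sends $\mu'_r\otimes\eta_k$ to $\mu_i\otimes\eta_k$. Hence $p_{irk}\in\Pi(\mu_i,\eta_k)$, and by data processing
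\[
\KL(p_{irk}\|\mu_i\otimes\eta_k)\le\KL(p'_{rk}\|\mu'_r\otimes\eta_k).
\]
The law $\tilde p_{ik}$ of $(X,Y')$ given only $(I,J')=(i,k)$ is an average of the $p_{irk}$ over $r$, so it also lies in $\Pi(\mu_i,\eta_k)$. Writing $\tilde\Omega\in\Pi(\alpha,\beta)$ for the law of $(I,J')$, we get
\[
\sum_{i,k}\tilde\omega_{ik}\KL(\tilde p_{ik}\|\mu_i\otimes\eta_k)\le\sum_{r,k}\omega'_{rk}\KL(p'_{rk}\|\mu'_r\otimes\eta_k),
\qquad
\KL(\tilde\Omega\|\alpha\otimes\beta)\le\KL(\Omega'\|\alpha'\otimes\beta).
\]
The first inequality follows from the previous display by convexity. The second is data processing for the kernel that sends $r$ to $i$ with probability $\lambda_{ir}/\alpha'_r$. This proves the claim. By symmetry, $(X',Y)$ is a mixture coupling of $\nu_0'$ and $\nu_1$ with penalty at most $\mathcal E$.

\medskip\noindent
{\bf Step 2: Add the optimality inequalities.} Let $\tilde\pi$ be the law of $(X,Y')$. Theorem~\ref{thm:gap}, applied to the two couplings of Step~1, gives
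\begin{align*}
\E\|X-Y\|^2+\mathcal E+\eps\KL(\tilde\pi\|\pi)&\le\E\|X-Y'\|^2+\mathcal E',\\
\E\|X'-Y'\|^2+\mathcal E'&\le\E\|X'-Y\|^2+\mathcal E.
\end{align*}
The penalties cancel in the sum. Since $Y$ and $Y'$ both have law $\nu_1$, we have $\E\|Y-Y'\|^2\le4\sigma^2$, and so
\begin{equation}
\label{eq:kl}
\eps\KL(\tilde\pi\|\pi)\le2\,\E\langle X-X',Y-Y'\rangle\le4\sigma\Delta.
\end{equation}

\medskip\noindent
{\bf Step 3: Test against the direction of $T-T'$.} Put $g=T-T'$ and, for $\delta>0$, put $h=g/\max(\delta,\|g\|)$. This is the projection of $g/\delta$ onto the unit ball, so $\|h\|\le1$ and $h$ is $(2L/\delta)$-Lipschitz by Proposition~\ref{prop:lip}. Also $\|g\|\le\langle h,g\rangle+\delta/4$, because $t-t^2/\delta\le\delta/4$. Since $T(X)=\E[Y|X]$,
\begin{equation}
\label{eq:split}
\E\|g(X)\|\le\frac\delta4
+\underbrace{\E\langle h(X),Y-Y'\rangle}_{S_1}
+\underbrace{\E\langle h(X),Y'-T'(X')\rangle}_{S_2}
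+\underbrace{\E\langle h(X),T'(X')-T'(X)\rangle}_{S_3}.
\end{equation}
We bound each term by Cauchy--Schwarz. Let $f=d\tilde\pi/d\pi$ and let $m$ be the mean of $\nu_1$. Both $\pi$ and $\tilde\pi$ have marginals $\nu_0$ and $\nu_1$, and $(1+\sqrt f)^2\le2+2f$. Therefore
\begin{align*}
S_1=\int\langle h(x),y-m\rangle(1-f)\,d\pi
&\le\Big(\int\|y-m\|^2(1+\sqrt f)^2d\pi\Big)^{1/2}\Big(\int(1-\sqrt f)^2d\pi\Big)^{1/2}\\
&\le2\sigma\sqrt{\KL(\tilde\pi\|\pi)}\ \le\ 4\sqrt{\sigma^3\Delta/\eps},
\end{align*}
where the last step is Eq.~\ref{eq:kl}. The residual $Y'-T'(X')$ has mean zero given $X'$ and second moment at most $\sigma^2$, so
\[
S_2=\E\langle h(X)-h(X'),Y'-T'(X')\rangle\le2L\sigma\Delta/\delta.
\]
Finally, $S_3\le L\Delta$. The infimum of $\delta/4+2L\sigma\Delta/\delta$ over $\delta>0$ is $\sqrt{2L\sigma\Delta}$, which proves~(i). Taking $\Delta=\MW(\nu_0,\nu_0')=\kappa\,\W(\nu_0,\nu_0')$ gives~(ii).
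\end{proof}

\noindent
{\bf Other domains.} Suppose the sources live on a set $\mathcal X\subset\R^d$ and Definition~\ref{def:reg} is imposed only there. Steps~1 and~2 use only second moments, and Step~3 uses only a Lipschitz constant for $T$ and $T'$ on $\mathcal X$. On an open convex $\mathcal X$, the supremum of the first bound in Eq.~\ref{eq:jac} is such a constant for $T$, and it is at most the constant $L_{\nu_0}$ of~\cite[Appendix~A.3]{omt}. So Eq.~\ref{eq:main} holds there with $L=\max(L_{\nu_0},L_{\nu_0'})$.

The existence of $a_0,b_0$ in~(ii) holds on every $\mathcal X$. Indeed, Jensen's inequality and the first regularity condition give $\|T\|,\|T'\|\le R$, which settles the case $\W>0$. If $\MW=0$, then $X=X'$, and Eq.~\ref{eq:kl} gives $\pi'=\tilde\pi=\pi$.

\subsection{Gaussian OMT}
\label{app:gauss}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
The entropic optimizer between two nondegenerate Gaussians is jointly Gaussian~\cite{janati}. For $\mu_i=\mathcal N(m_i,\Sigma_i)$ and $\eta_j=\mathcal N(n_j,\Gamma_j)$, it follows that $T_{ij}(x)=n_j+M_{ij}(x-m_i)$. The law of total covariance gives $M_{ij}\Sigma_iM_{ij}^T\preceq\Gamma_j$, so $\|M_{ij}\|\le B$. Also $\|\nabla\log\mu_i(x)\|\le B(\|x\|+B)$. By Eq.~\ref{eq:jac}, both $\|\nabla T(x)\|$ and $\|\nabla T'(x)\|$ are at most $C(1+\|x\|^2)$, with $C$ depending only on $B$.

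On the segment from $X$ to $X'$, both maps are thus Lipschitz with constant $\Lambda=C(1+\|X\|^2+\|X'\|^2)$. Steps~1 and~2 and the bound on $S_1$ are unchanged. H\"older's inequality gives
\[
S_2\le\frac2\delta\,\|\Lambda\|_{L^4}\|Y'-T'(X')\|_{L^4}\,\Delta\le\frac4\delta\,\|\Lambda\|_{L^4}\|Y'\|_{L^4}\,\Delta,
\qquad S_3\le\|\Lambda\|_{L^2}\,\Delta.
\]
These moments are bounded in terms of $B$ and $d$. Optimizing $\delta$ in Eq.~\ref{eq:split} proves the first claim. A finite Gaussian mixture determines its mixing measure~\cite{ys}, so $\W=0$ implies $\MW=0$. Hence $\kappa$ is always finite, and Eq.~\ref{eq:goal} follows as before.
\end{proof}

\section{Derivations for the examples}
\label{app:examples}

{\bf A two-component family.} Let $\rho(x)=\frac12\operatorname{sech}^2x$. For an odd $C^1$ function $s$ with $|s|\le3/4$ and $|s'|\le3$, define
\[
\nu^s=\tfrac12\mu_{+1}+\tfrac12\mu_{-1},\quad\mu_i=(1+is)\rho,\qquad\qquad
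\nu_1=\tfrac12\eta_{+1}+\tfrac12\eta_{-1},\quad\eta_j=\eta(\cdot-j),
\]
where $i,j\in\{\pm1\}$ and $\eta$ is an even continuous density supported in $[-\tau,\tau]$, with $\tau\le1$. Every $\nu^s$ has density $\rho$. Since $\mu_i\le2\rho$, $|y|\le2$ and $|\rho'|\le2\rho$, the pair is regular with $R=3$ and $G=7$.

The mean of $\mu_i$ is $im_s$, where $m_s=\int xs(x)\rho(x)\,dx$. Translating a target changes the cost of all couplings by the same amount. Hence $T_{ij}=j+U_i$ and $C_{ij}=c_i-2ijm_s$, where $U_i$ is the entropic map from $\mu_i$ to $\eta$ and $c_i$ does not depend on $j$. In particular $|U_i|\le\tau$.

The admissible weights are $\omega_{ij}=(1+ij\theta)/4$ with $|\theta|\le1$. The derivative of the objective in $\theta$ is $-2m_s+\eps_2\operatorname{artanh}\theta$, so the optimum is $\theta_s=\tanh(2m_s/\eps_2)$. Since $\sum_{i,j}\omega_{ij}(1+is)j=\theta s$, the OMT map $T^s$ satisfies
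\begin{equation}
\label{eq:example}
|T^s(x)-\theta_s\,s(x)|\le\tau\qquad\text{for all }x.
\end{equation}
In the next two examples, $s=\frac12\tanh$ and $\nu_0=\nu^s$. Then $m_s=\int|s|\rho=1/4$ and $\theta_s=\tanh(1/(2\eps_2))$.

\medskip\noindent
{\bf Dependence on the decomposition.} Take $\tau=\theta_s/16$, and let $\nu_0'=\rho(\cdot-t)$ be a single component. It is regular with the same constants, and $\W(\nu_0,\nu_0')=|t|$. Both of its OMT weights equal $1/2$, so the shifts $j=\pm1$ cancel and $|T'|\le\tau$. Eq.~\ref{eq:example} gives $\E_{\nu_0}|T-T'|\ge\theta_s/4-2\tau=\theta_s/8$.

\medskip\noindent
{\bf Sharpness of the exponent.} Take $\tau=n^{-2}$ and $\nu_0'=\nu^{s_n}$, where
\[
s_n(x)=s(x)+\frac{\sin^3(\pi nx)}{4n}\,\mathbf 1_{\{|x|\le1\}}.
\]
The distribution functions of corresponding components agree outside $[-1,1]$. Inside, integration by parts shows that they differ by $O(n^{-2})$, while the densities are at least $\rho(1)/4$. So the quantile functions differ by $O(n^{-2})$ uniformly. It follows that $\MW(\nu_0,\nu_0')$, $m_{s_n}-m_s$ and $\theta_{s_n}-\theta_s$ are all $O(n^{-2})$. On the other hand, $\int|s_n-s|\rho\ge c_0/n$ for some $c_0>0$. Eq.~\ref{eq:example} then gives $\E_{\nu_0}|T-T'|\ge c_0\theta_s/n-O(n^{-2})$.

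\medskip\noindent
{\bf Pointwise regularity.} Take $\eps_1=2$ and one component in each mixture. Let $X'\sim\nu_0'=\mathcal N(0,1)$ and $Y'=X'+N+Z$. Here $N$ is Poisson with mean $e^{X'}$ given $X'$, and $Z$ is an independent standard Gaussian, with density $\phi$. The law $\nu_1$ of $Y'$ has a continuous density and a finite second moment. The conditional density of $Y'$ given $X'=x$ is
\[
e^{xy-e^x-x^2/2}\sum_{k\ge0}\frac{\phi(y-k)}{k!}.
\]
So the law of $(X',Y')$ has the form in Eq.~\ref{eq:gibbs} and is the entropic optimizer. Thus $T'(x)=x+e^x$.

Let $\nu_0$ have the logistic density $e^{-x}/(1+e^{-x})^2$. For both sources the scores are finite at every $x$, and so are the conditional second moments, by the first paragraph of Appendix~\ref{app:lip}. However, $\E_{\nu_0}|T|\le\E|Y'|<\infty$, whereas $\E_{\nu_0}|T'|=\infty$.

\end{document}
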